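# Beating Bayes from few i.i.d. samples under model misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a model class is misspecified, a mixture of its members can have a smaller expected log-loss than the best single member, which is the target of the Bayesian posterior. The difference is the Jensen gap. This paper determines how much of the gap can be won, and when it can be detected, from samples that are too small to learn the best mixture.

Suppose that the log-loss has range $B$, the gap is at least $\varepsilon$, and the best mixture is within Kullback-Leibler divergence $\kappa$ of the prior. For fixed $\varepsilon,\kappa$ and $n\le e^B$ samples, we construct a posterior that improves on a first-order PAC-Bayes oracle bound by order $(ne^{-B})^{\lfloor\kappa/\varepsilon\rfloor}$, up to a term of order $1/n$. If $\kappa/\varepsilon>1$ is not an integer, no posterior can guarantee a gain of larger order.

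For classes of $M$ models, with $\varepsilon$ fixed and $B=\ln M$, we find three different worst-case sample sizes. Detecting the gap takes $M\exp(-2\sqrt{\chi\ln M})$ samples, where $\chi=\operatorname{arccosh}(2e^\varepsilon-1)>\varepsilon$. Saving one nat in total with a sequential mixture code takes $M\exp(-2\sqrt{\varepsilon\ln M})$ samples. Both are sharp up to powers of $\ln M$. Gaining $\varepsilon/2$ per observation takes order $M$ samples.

## 1 Introduction

A predictor is judged on data it has not seen, and the model class behind it is usually wrong. We study this situation under the log-loss. We observe i.i.d. data $x_1,\dots,x_n$ from an unknown distribution $\nu$, and we have a class of densities $\{p_\theta:\theta\in\Theta\}$ which need not contain $\nu$. A distribution $\rho$ over $\Theta$ defines the predictive density $p_\rho=\int p_\theta\,d\rho$, also called a Bayesian mixture code. The expected code-lengths of a model and of a mixture are

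$$L(\theta)=\mathbb E_\nu\ln\frac1{p_\theta(x)},\qquad \bar L(\rho)=\mathbb E_\nu\ln\frac1{p_\rho(x)}.$$

Masegosa (2019) pointed out that the Bayesian posterior minimizes a bound on $\mathbb E_\rho L(\theta)$, and therefore aims at the best single model. It gives up the *Jensen gap*

$$J(\nu)=\inf_\theta L(\theta)-\inf_\rho\bar L(\rho).$$

That work and its successors propose posteriors that aim at the best mixture. But learning the best mixture is expensive. With $M$ models it can take order $M$ samples, whereas order $\ln M$ samples are enough to come close to the best single model. We ask two questions about the wide range in between. Can the best single model be beaten? And can the data tell us that it is suboptimal?

Our first answer applies to any model class whose log-loss has range $B$, and to any prior. Suppose that $J(\nu)\ge\varepsilon$ and that the best mixture has divergence at most $\kappa$ from the prior. For $n\le e^B$, a suitable posterior gains order

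$$\left(ne^{-B}\right)^{\ell},\qquad \ell=\lfloor\kappa/\varepsilon\rfloor,$$

less the usual cost of finding the best single model (Theorem 1). For $\ell\ge1$, order $e^{B\ell/(\ell+1)}$ samples distinguish this situation from the optimality of a single model of prior mass at least $e^{-\kappa}$ (Theorem 2). When $\kappa/\varepsilon>1$ is not an integer, both orders are optimal in the worst case (Theorem 3).

The integer exponent has a simple explanation. Think of the useful models as having prior mass $e^{-\kappa}$ and mean likelihood ratio $e^\varepsilon$ against the best single model. This advantage may come from observations of probability about $e^{-B}$. Each such observation multiplies the odds that a model is useful by $e^\varepsilon$. A model supported by $\ell$ of them deserves some weight once $(\ell+1)\varepsilon>\kappa$, and a fraction of about $(ne^{-B})^\ell$ of the models have that much support.

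Our second answer concerns $M$ arbitrary models, with no condition on the best mixture. The best gain that can be guaranteed is

$$\exp\left(-(1+o(1))\frac{\ln^2(M/n)}{4\varepsilon}\right)\quad\text{as }M/n\to\infty,$$

up to an additive $O((\ln M)/n)$ (Theorem 4). A test built from Chebyshev polynomials detects the gap before any mixture code can be guaranteed to save one nat (Theorem 5). For fixed $\varepsilon$ and $B=\ln M$, the results are as follows.

| Task | Worst-case sample size | Sharp up to |
|---|---|---|
| Distinguish $J=0$ from $J\ge\varepsilon$ | $M\exp\big(-2\sqrt{\operatorname{arccosh}(2e^\varepsilon-1)\ln M}\big)$ | powers of $\ln M$ |
| Save one nat in total | $M\exp\big(-2\sqrt{\varepsilon\ln M}\big)$ | powers of $\ln M$ |
| Gain $\varepsilon/2$ per observation | $M$ | constants |

## 2 Background

### 2.1 Optimal mixtures

We use the classical optimality condition for mixtures (Lindsay, 1983). The log-loss is bounded throughout.

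**Lemma 1.** *A distribution $\rho$ minimizes $\bar L$ if and only if $\mathbb E_\nu[p_\theta/p_\rho]\le1$ for all $\theta$.*

*Proof.* Necessity follows by differentiating $\bar L((1-u)\rho+u\delta_\theta)$ at $u=0$. Sufficiency follows from $\ln y\le y-1$. ∎

### 2.2 PAC-Bayesian aggregation

The Donsker-Varadhan inequality states that $\mathbb E_Qf\le KL(Q,\Pi)+\ln\mathbb E_\Pi e^f$. It gives the following guarantee for the progressive mixture rule (Barron, 1987; Catoni, 2004).

**Lemma 2.** *Let $(\rho_v)$ be a measurable family of distributions over $\Theta$, which may depend on the first $\lfloor n/2\rfloor$ observations. Let $\Pi$ be a prior on the index $v$. There is a data-dependent distribution $\hat\rho$ over $\Theta$ such that, for every $\nu$ and every distribution $Q$ on the index,*

$$\mathbb E\bar L(\hat\rho)\le\mathbb E_{v\sim Q}\,\mathbb E\bar L(\rho_v)+\frac{2KL(Q,\Pi)}n .$$

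*Proof.* Condition on the first $\lfloor n/2\rfloor$ observations, and put $n'=\lceil n/2\rceil$. By Donsker-Varadhan, the Bayesian code with prior $\Pi$ spends at most $(n'+1)\mathbb E_Q\bar L(\rho_v)+KL(Q,\Pi)$ nats in expectation on $n'+1$ fresh observations. Its $n'+1$ successive predictive distributions use only $n'$ observations. Average them and use the convexity of $\bar L$. ∎

### 2.3 Chebyshev polynomials

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $\chi(\varepsilon)=\operatorname{arccosh}(2e^\varepsilon-1)$. This function is smooth on $(0,\infty)$, and $\chi(\varepsilon)>\varepsilon$. Since $T_k(\cosh y)=\cosh ky$, we have for $a>1$

$$\tfrac12e^{k\chi(\ln a)}\le T_k(2a-1)\le e^{k\chi(\ln a)}\le(4a)^k. \tag{1}$$

We also use Markov's inequality for polynomials: if $P$ has degree at most $k$, then $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$ (Rivlin, 1990).

## 3 The learning problem

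We make two assumptions throughout. The second is the bounded log-loss assumption of Masegosa (2019).

**Assumption 1.** *The observations are i.i.d. from an arbitrary distribution $\nu$.*

**Assumption 2.** *The densities $p_\theta(x)$ are jointly measurable and, with respect to some dominating measure, satisfy $e^{-B}\le p_\theta(x)\le1$.*

A finite class whose likelihood ratios are at most $e^B$ satisfies Assumption 2, because we may multiply the dominating measure by $\max_\theta p_\theta$.

A *learner* knows the class, $B$ and a prior $\pi$. It maps $n$ observations, possibly at random, to a distribution $\hat\rho$ over $\Theta$. Its *gain* is

$$\inf_\theta L(\theta)-\mathbb E\bar L(\hat\rho).$$

A test *distinguishes* two hypotheses if its probability of error is at most $1/3$ under every distribution in either of them.

For a distribution $\rho$, let $\rho^+$ be its average Bayesian update on one observation, so that $d\rho^+/d\rho=\mathbb E_\nu[p_\theta/p_\rho]$. We call $\rho$ an *$(\varepsilon,\kappa)$-witness* for $\nu$ if

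$$\bar L(\rho)\le\inf_\theta L(\theta)-\varepsilon,\qquad KL(\rho,\pi)\le\kappa,\qquad KL(\rho^+,\pi)\le\kappa .$$

By Lemma 1, an optimal mixture satisfies $\rho^+=\rho$. So it is a witness as soon as $J(\nu)\ge\varepsilon$ and its divergence from the prior is at most $\kappa$. The wider definition is useful when the optimal mixture is singular with respect to the prior.

The constants $c,C>0$, and those implicit in $O(\cdot)$ and in "large enough", depend only on $\varepsilon$ and, where it appears, on $\kappa$.

## 4 Learning and testing with coincidences

This section develops a posterior, a test and a hard model class. In the first two parts we fix a *reference* model $\theta_0$, a number $\lambda\in(0,1]$ and a level $t\ge1$. For a finite measure $\sigma$ on $\Theta$, with total mass $|\sigma|$, we write

$$r_\theta=\frac{p_\theta}{p_{\theta_0}},\qquad r_\sigma=\int r_\theta\,d\sigma,\qquad [\sigma]=\frac{\delta_{\theta_0}+\lambda\sigma}{1+\lambda|\sigma|}.$$

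The improvement of $[\sigma]$ over the reference satisfies

$$L(\theta_0)-\bar L([\sigma])\ge\mathbb E_\nu\ln(1+\lambda r_\sigma)-\lambda|\sigma|. \tag{2}$$

We say that *the prior suffices* if $\mathbb E_\nu\ln(1+\lambda r_\pi)\ge2\lambda$. In that case $[\pi]$ improves on the reference by $\lambda$ without using any data. For the other cases we introduce damped likelihood ratios and their means,

$$g_\theta=\min\left\{\frac{r_\theta}{1+\lambda r_\pi},\,t\right\},\qquad \mu_\theta=\mathbb E_\nu g_\theta .$$

Note that $g_\theta\le r_\theta$ and $\int g_\theta\,d\pi\le1/\lambda$.

### 4.1 The coincidence posterior

Fix integers $N\ge0$ and $\ell\ge0$. Let $w(\theta)$ be the probability of at least $\ell$ heads among $N$ independent coins with biases $g_\theta(x_1)/t,\dots,g_\theta(x_N)/t$. We call $[w\pi]$ the *coincidence posterior* of order $\ell$. It moves weight from the reference to models that explain at least $\ell$ observations unusually well.

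**Lemma 3.** *Let $\psi(u)=\Pr\{\mathrm{Bin}(N,u/t)\ge\ell\}$ and $b=\binom N\ell t^{-\ell}$. Then*

$$L(\theta_0)-\mathbb E\bar L([w\pi])\ge\lambda\int\psi(\mu_\theta)(\mu_\theta-1)\,d\pi,$$

*and $bu^\ell(1-Nu/t)\le\psi(u)\le bu^\ell$ for $0\le u\le t$.*

*Proof.* Since $w\le1$ and $\ln(1+y)\ge y/(1+y)$, we have $\ln(1+\lambda r_{w\pi})\ge\lambda\int wg_\theta\,d\pi$. Insert this in (2) and use $\mathbb Ew(\theta)=\psi(\mu_\theta)$. The upper bound on $\psi$ is a union bound. The lower bound follows from the probability of exactly $\ell$ heads. ∎

### 4.2 Higher-order tests

Let $H_0(\theta_0)$ be the hypothesis that $\delta_{\theta_0}$ minimizes $\bar L$. By Lemma 1, it implies $\mu_\theta\le1$ for all $\theta$. When $n\ll t$, we cannot expect to estimate an individual $\mu_\theta$. We can, however, estimate the prior average of a polynomial in $\mu_\theta$, whatever the dependence between the likelihood ratios.

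We use one of two polynomials of degree $k\ge1$:

$$P(u)=u^k\qquad\text{or}\qquad P(u)=\tfrac12\big(1+T_k(2u-1)\big).$$

Each has all its $k$ roots in $[0,1)$, has leading coefficient at most $4^k$, and satisfies $0\le P\le1=P(1)$ on $[0,1]$. Consequently, on $[1,\infty)$ we have $P(u)\le(4u)^k$, and $P(u)/u$ is nondecreasing.

**Lemma 4.** *The hypothesis $H_0(\theta_0)$ can be distinguished*

*(i) from the hypothesis that the prior suffices, when $n\ge32(B+1)/\lambda$;*

*(ii) from the hypothesis $\int P(\mu_\theta)\,d\pi\ge1+\zeta$, where $0<\zeta\le1$, when $n\ge C_0k^4t^{1-1/k}/(\lambda\zeta^2)$. Here $C_0$ is a universal constant.*

*Proof.* (i) The variable $\ln(1+\lambda r_\pi)$ lies in $[0,B+1]$, so its variance is at most $B+1$ times its mean. Under $H_0(\theta_0)$ its mean is at most $\lambda$. Compare its empirical mean with $3\lambda/2$ and apply Chebyshev's inequality.

(ii) Write $P(u)=\sum_lc_lu^l$. Let $U_l(\theta)$ be the average of $\prod_{i\in F}g_\theta(x_i)$ over the $l$-element sets $F\subseteq\{1,\dots,n\}$. The statistic

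$$V=\int\sum_lc_lU_l(\theta)\,d\pi$$

has mean $\int P(\mu_\theta)\,d\pi$, which lies in $[0,1]$ under $H_0(\theta_0)$. We bound its variance for an arbitrary $\nu$.

Define $\bar U_j$ like $U_j$, with $g_\theta-\mu_\theta$ in place of $g_\theta$. Then $\sum_lc_lU_l=\sum_jP^{(j)}(\mu_\theta)\bar U_j/j!$. Terms of different degrees are uncorrelated. With $K(\theta,\theta')=\operatorname{Cov}_\nu(g_\theta,g_{\theta'})$, this gives

$$\operatorname{Var}V=\sum_{j=1}^k\frac1{(j!)^2\binom nj}\iint P^{(j)}(\mu_\theta)P^{(j)}(\mu_{\theta'})K(\theta,\theta')^j\,d\pi\,d\pi. \tag{3}$$

Put $y_\theta=\max\{1,\mu_\theta\}$, $W_\theta=P(y_\theta)$ and $\bar W=\int W_\theta\,d\pi$. Then $1\le\bar W\le1+\mathbb EV$. We claim that

$$|P^{(j)}(\mu_\theta)|\le(2k^2/y_\theta)^jW_\theta. \tag{4}$$

For $\mu_\theta\le1$ this follows by iterating Markov's inequality. For $u\ge1$, the roots $z_i$ satisfy $u-z_i\ge u(1-z_i)$. Hence

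$$0\le\frac{P^{(j)}(u)}{P(u)}\le\Big(\sum_i\frac1{u-z_i}\Big)^j\le\Big(\frac{P'(1)}u\Big)^j\le\Big(\frac{2k^2}u\Big)^j,$$

which proves (4).

Since $0\le g_\theta\le t$ and $\int g_\theta\,d\pi\le1/\lambda$, we have

$$|K(\theta,\theta')|\le t\mu_{\theta'},\qquad\int|K(\theta,\theta')|\,d\pi(\theta')\le2\mu_\theta/\lambda .$$

Together with the monotonicity of $P(u)/u$, these give

$$\int_{\{y_{\theta'}\le y_\theta\}}W_{\theta'}\left(\frac{|K(\theta,\theta')|}{y_\theta y_{\theta'}}\right)^jd\pi(\theta')\le\left(\frac t{y_\theta}\right)^j\min\left\{\bar W,\frac{2W_\theta}{\lambda t}\right\}.$$

For the first entry of the minimum, bound all $j$ factors by $t/y_\theta$. For the second, bound $j-1$ of them in this way and integrate the last.

The minimum is at most the geometric mean of its entries with weights $1-j/k$ and $j/k$. Since $W_\theta^{1/k}\le4y_\theta$, the right side is at most $(8t^{1-1/k}/\lambda)^j\bar W$. Now use (3), (4), symmetry in $\theta,\theta'$, and $(j!)^2\binom nj\ge n^j$. With $\gamma=32k^4t^{1-1/k}/(\lambda n)\le1/2$, we obtain

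$$\operatorname{Var}V\le2\bar W^2\sum_{j\ge1}\gamma^j\le4\gamma(1+\mathbb EV)^2 .$$

Reject when $V>1+\zeta/2$. By Chebyshev's inequality, both error probabilities are at most $144\gamma/\zeta^2$. ∎

### 4.3 A hard model class

All our lower bounds use product distributions on $\{0,1\}^d$. Fix $S>a>1$ and $0<\beta\le1/2$ such that

$$(a/S)\ln(S/\beta)\le\ln2. \tag{5}$$

For $z\in[0,a]^d$, let $\nu_z$ have independent coordinates $x^{(j)}\sim\mathrm{Bernoulli}(z_j/S)$. The class consists of $p_0=\nu_{(1,\dots,1)}$ and

$$p_j=p_0r_j,\qquad r_j=\beta+(1-\beta)Sx^{(j)},\qquad j=1,\dots,d .$$

It satisfies Assumption 2 with $B=\ln(S/\beta)$. By (5), $\mathbb E_{\nu_z}\ln r_j\le\ln\beta+(a/S)\ln(S/\beta)\le0$, so $p_0$ is a best single model for every $\nu_z$. If all $z_j\le1$, then $J(\nu_z)=0$ by Lemma 1. The gain of any learner is at least $\ln\beta$.

**Lemma 5.** *Draw the $z_j$ independently from a law $A$ on $[0,a]$ whose moments of orders $0,1,\dots,\ell$ are nonincreasing. Then the gain of any learner, averaged over $z$, is at most*

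$$\frac{da\ln a}S\left(\frac nS\right)^\ell .$$

*Proof.* The $z_j$ remain independent given the data. A new observation therefore has law $\nu_{\bar z}$, where $\bar z$ is the posterior mean.

Suppose that coordinate $j$ showed $l<\ell$ ones. Since $h(u)=(1-u/S)^{n-l}$ is nonincreasing,

$$\bar z_j=\frac{\int u^{l+1}h(u)\,dA}{\int u^lh(u)\,dA}\le\frac{\int u^{l+1}\,dA}{\int u^l\,dA}\le1 .$$

Put $z'_j=\min\{\bar z_j,1\}$, so that $\mathbb E_{\nu_{z'}}r_\rho\le1$ for every distribution $\rho$. By Donsker-Varadhan, the conditional gain is at most $KL(\nu_{\bar z},\nu_{z'})$. Only coordinates with at least $\ell$ ones contribute to this divergence, and each contributes at most $(a/S)\ln a$. Their expected number is at most $d\binom n\ell S^{-\ell}\int u^\ell dA\le d(n/S)^\ell$. ∎

**Lemma 6.** *Let $\ell\ge1$ and $0<\alpha\le e^{-\ell\chi(\ln a)}$. There are laws $A'$ on $[0,1]$ and $A$ on $[0,1]\cup\{a\}$, with $A(\{a\})=\alpha$, whose moments agree up to order $\ell$. Drawing the $z_j$ independently from $A$ or from $A'$ gives two laws of the data at total variation distance at most $da(2n/S)^{\ell+1}$.*

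*Proof.* Let $1=u_0>\dots>u_\ell=0$ be the points where $T_\ell(2u-1)=\pm1$. Lagrange interpolation gives $Q(a)=\sum_ic_iQ(u_i)$ for all polynomials $Q$ of degree at most $\ell$, where $c_i$ has sign $(-1)^i$. In particular $\sum_i|c_i|=T_\ell(2a-1)$.

The measures $\alpha(\delta_a+\sum_ic_i^-\delta_{u_i})$ and $\alpha\sum_ic_i^+\delta_{u_i}$ have equal moments up to order $\ell$. By (1), their common mass is at most one. Put the remaining mass at $0$ to obtain $A$ and $A'$.

Let $k=\ell+1$. The probability of an event determined by $n$ independent $\mathrm{Bernoulli}(p)$ variables is a polynomial in $p$. Its $k$-th derivative is at most $2^{k-1}n^k$ in absolute value on $[0,1]$. Both $A$ and $A'$ have $k$-th moment at most $a$, because their $\ell$-th moment is at most one. Taylor's formula at $p=0$ therefore bounds the distance for one coordinate by $a(2n/S)^k$. Sum over the $d$ independent coordinates. ∎

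The law $A$ of Lemma 6 satisfies the hypothesis of Lemma 5, since its moments up to order $\ell$ are those of a law on $[0,1]$. We write $G=\{j:z_j=a\}$, and $U_G$ for the uniform distribution on $G$.

## 5 The sample sizes needed to beat Bayes

### 5.1 Arbitrary model classes and priors

We first show that a witness forces a large moment of $\mu_\theta$ as soon as its order exceeds $\kappa/\varepsilon$.

**Lemma 7.** *Let $\rho$ be an $(\varepsilon,\kappa)$-witness. Take any reference, $t=e^B$, $H\in(0,\infty]$ and an integer $k\ge1$ with $8\lambda\le\varepsilon-\kappa/k$. If the prior does not suffice and $\mathbb E_\nu\ln(1+r_\rho/H)<2\lambda$, then*

$$\int\min\{\mu_\theta,H/\lambda\}^k\,d\pi\ge e^{3k\lambda}.$$

*Proof.* Put $R=\min\{r_\rho,H\}/(1+\lambda r_\pi)$. Since $\min\{r_\rho,H\}\ge r_\rho/(1+r_\rho/H)$, we have $\mathbb E_\nu\ln R\ge\varepsilon-4\lambda$.

Let $\omega_\theta=d\rho^+/d\rho$, and let $\nu_\theta$ have density $r_\theta/(\omega_\theta r_\rho)$ with respect to $\nu$. Then $\int\nu_\theta\,d\rho^+=\nu$. The truncation at $t=e^B$ is inactive, so $\mu_\theta\ge\omega_\theta\mathbb E_{\nu_\theta}R$. As $R\le H$, it follows that

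$$\min\{\mu_\theta,H/\lambda\}\ge\frac{\mathbb E_{\nu_\theta}R}{\omega_\theta^{-1}+\lambda}.$$

Take logarithms and integrate against $\rho^+$. Jensen's inequality and $\mathbb E_{\rho^+}\omega_\theta^{-1}=1$ give

$$\mathbb E_{\rho^+}\ln\min\{\mu_\theta,H/\lambda\}\ge\mathbb E_\nu\ln R-\ln(1+\lambda)\ge\varepsilon-5\lambda .$$

By Donsker-Varadhan, the logarithm of the required integral is at least $k(\varepsilon-5\lambda)-\kappa\ge3k\lambda$. ∎

**Theorem 1.** *For every model class and prior there is a learner, which does not depend on $\varepsilon$ or $\kappa$, with the following property. Let $\varepsilon,\kappa>0$, $\ell=\lfloor\kappa/\varepsilon\rfloor$ and $1\le n\le e^B$. If $\nu$ has an $(\varepsilon,\kappa)$-witness, then*

$$\mathbb E\bar L(\hat\rho)\le\inf_{\rho_0}\left\{\mathbb E_{\rho_0}L(\theta)+\frac{2KL(\rho_0,\pi)}n\right\}+\frac Cn-c\left(ne^{-B}\right)^\ell .$$

*Proof.* For each reference $\theta_0$, each $\lambda\in\{1/4,1/8,\dots\}$ and each order $\ell\ge0$, put $m=\lfloor\lambda^2n\rfloor$, $N=\lfloor\lambda^2m\rfloor$ and $t=e^B$. Consider four kinds of candidates:

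$$\delta_{\theta_0},\qquad[\pi],\qquad\Big[\frac1m\sum_{i=1}^m\delta_{\theta_i}\Big],\qquad[w\pi].$$

If $m=0$, the third is replaced by $\delta_{\theta_0}$. We aggregate them by Lemma 2. Under $\Pi$, the parameters $\theta_0,\theta_1,\dots,\theta_m$ are independent draws from $\pi$, and $\lambda$, $\ell$ and the kind have a fixed distribution with full support.

For the analysis, take $\ell=\lfloor\kappa/\varepsilon\rfloor$ and $k=\ell+1$. Take the largest available $\lambda$ with $8\lambda\le\varepsilon-\kappa/k$ and $4\kappa\lambda\le1$. If $N<k$, then $n\le C$ and the candidates $\delta_{\theta_0}$ already give the claim. So assume that $N\ge k$, which implies $N\ge\lambda^4n/4$.

Let $\rho$ be the witness and put $H=e^B/m$, so that $\lambda H\ge4$. For each reference we distinguish three cases.

*Case 1: the prior suffices.* Then $[\pi]$ improves on the reference by $\lambda$.

*Case 2: $\mathbb E_\nu\ln(1+r_\rho/H)\ge2\lambda$.* Draw $\theta_1,\dots,\theta_m$ from $\rho$. At a fixed $x$, the variable $Y=\frac1m\sum_ir_{\theta_i}$ has mean $r_\rho$ and second moment at most $r_\rho(r_\rho+H)$. By Cauchy-Schwarz,

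$$\mathbb E\frac Y{1+uY}\ge\frac{r_\rho}{1+u(r_\rho+H)}.$$

Integrate over $u\in[0,\lambda]$ and write $y=r_\rho/H$. This gives

$$\mathbb E\ln(1+\lambda Y)\ge\frac y{1+y}\big(1+\ln(1+y)\big)\ge\ln(1+y).$$

By (2), the ensemble improves on the reference by $\lambda$ on average. Its additional cost in Lemma 2 is at most $2m\kappa/n\le\lambda/2$.

*Case 3: neither holds.* Put $u_\theta=\min\{\mu_\theta,H/\lambda\}$ and $v=(\int u_\theta^k\,d\pi)^{1/k}$. Lemma 7 gives $v\ge e^{3\lambda}$. We have $Nu_\theta/t\le\lambda$, and $\psi(u)(u-1)$ is nondecreasing for $u\ge1$. By Lemma 3, the coincidence posterior improves on the reference in expectation by at least

$$\lambda b\int\big((1-\lambda)u_\theta^k-u_\theta^\ell\big)\,d\pi\ge\lambda bv^\ell\big((1-\lambda)v-1\big)\ge\lambda^2b\ge\lambda^2\left(\frac{\lambda^4n}{4ke^B}\right)^\ell .$$

Finally, choose $Q$ in Lemma 2 by drawing $\theta_0$ from $\rho_0$ and taking the candidate given by its case. Specifying $\lambda$, $\ell$ and the kind costs at most $C/n$. ∎

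If a best single model has prior mass at least $e^{-\kappa}$, the gain is thus at least $c(ne^{-B})^\ell-C/n$. This is positive once $n\ge Ce^{B\ell/(\ell+1)}$. The same sample size reveals the gap.

**Theorem 2.** *Let $\ell=\lfloor\kappa/\varepsilon\rfloor\ge1$. For every model class and prior, $Ce^{B\ell/(\ell+1)}$ samples suffice to distinguish*

- *$H_0$: some $\delta_{\theta_0}$ with $\pi(\{\theta_0\})\ge e^{-\kappa}$ minimizes $\bar L$;*
- *$H_1$: $\nu$ has an $(\varepsilon,\kappa)$-witness.*

*Proof.* Take $k$, $\lambda$ and $t$ as in the previous proof. For each of the at most $e^\kappa$ references allowed by $H_0$, run both tests of Lemma 4, with $P(u)=u^k$ and $\zeta=\lambda$. Under $H_1$, Lemma 7 with $H=\infty$ shows that one of the two alternatives holds for every reference.

Reduce each error probability to $e^{-\kappa}/6$ by repetition and majority vote. Reject $H_0$ if every reference is rejected by one of its tests. The sample size is as claimed, since $B+1\le2e^{B/2}$. ∎

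**Theorem 3.** *Let $\ell\ge1$ be an integer with $\ell\varepsilon<\kappa$. For every large enough $B$ there are a finite class satisfying Assumption 2 and a prior with the following properties.*

*(i) For every $n\ge1$ and every learner, some $\nu$ makes the gain at most $C(ne^{-B})^\ell$. For this $\nu$, an optimal mixture is an $(\varepsilon,\kappa)$-witness, and a best single model has prior mass at least $e^{-\kappa}$.*

*(ii) No test distinguishes the hypotheses of Theorem 2 with $n\le ce^{B\ell/(\ell+1)}$ samples.*

*Proof.* Choose $\varepsilon'>\varepsilon$ with $\ell\varepsilon'<\kappa$, and then a small constant $\beta$. Use the class of Section 4.3 with

$$a=e^{\varepsilon'/\beta},\qquad\alpha=(4a)^{-\ell},\qquad S=\beta e^B,\qquad d=\left\lceil\frac{\beta S}{a\alpha}\right\rceil .$$

Condition (5) holds for large $B$. The prior gives mass $1-\beta\ge e^{-\kappa}$ to $p_0$ and spreads the rest uniformly.

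Draw the $z_j$ from the law $A$ of Lemma 6. Call $z$ *typical* if $\big||G|-\alpha d\big|\le\beta\alpha d$. This fails with probability at most $2e^{-cS}$.

Fix a typical $z$. The probability $h$ that an observation has a one in some coordinate of $G$ is $\beta(1+O(\beta))$. Consider the mixtures $\rho_\tau=(1-\tau)\delta_0+\tau U_G$. The ratio $r_{\rho_\beta}$ is always at least $1-\beta$, and on that event it is at least $\beta(1-\beta)S/|G|\ge a/2$. Hence

$$J(\nu_z)\ge h\ln(a/2)+\ln(1-\beta)=\varepsilon'-O(\beta)\ge\varepsilon .$$

Let $\tau$ minimize $\bar L(\rho_\tau)$, and put $R=r_{\rho_\tau}$. Lemma 1 for the class $\{p_0,p_{U_G}\}$ and symmetry give $\mathbb E[1/R]\le1$ and $\mathbb E[r_j/R]\le1$ for $j\in G$. For the remaining $j$, independence gives $\mathbb E[r_j/R]=\mathbb Er_j\,\mathbb E[1/R]\le1$. So $\rho_\tau$ is an optimal mixture.

Moreover, $1\ge\mathbb E[1/R]\ge(1-h)/(1-\tau(1-\beta))$. Thus $\tau\le h/(1-\beta)$, and

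$$KL(\rho_\tau,\pi)\le\tau\ln\frac d{|G|}+O(\beta)\le\ell\varepsilon'+O(\beta)\le\kappa .$$

So every typical $z$ has the required properties.

By Lemma 5, the average gain is at most $C(n/S)^\ell$. The gain is never below $\ln\beta$, so some typical $z$ has gain at most $C(n/S)^\ell+Ce^{-cS}$. This proves (i).

The law $A'$ produces only distributions in $H_0$. By Lemma 6, the two laws of the data are within total variation distance $1/6$ when $n\le cS^{\ell/(\ell+1)}$. Atypical $z$ have probability below $1/6$. So the two worst-case error probabilities sum to more than $2/3$, which proves (ii). ∎

For non-integer $\kappa/\varepsilon>1$, Theorem 3 matches Theorems 1 and 2. It also shows why bounds on the distance to the best mixture cannot give Theorem 1. Applying (i) with a slightly larger $\varepsilon$, every learner is more than $\varepsilon$ worse than the best mixture for some $\nu$, as long as $n\le ce^B$.

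### 5.2 Finite model classes

Now let $\Theta=\{1,\dots,M\}$ and let $\pi$ be uniform. We assume only that $J(\nu)\ge\varepsilon$. The weights of the best mixture can then have many different sizes. The next lemma shows that one size is enough to work with.

**Lemma 8.** *Fix a reference and a distribution $\rho$ with $\mathbb E_\nu\ln r_\rho\ge\varepsilon$. Let $m\in\{1,\dots,M\}$ and $\lambda\le\min\{1,\varepsilon/16\}$. Put*

$$a=e^{\varepsilon-8\lambda},\qquad I=\left\lceil\log_2\frac{2e^\varepsilon M}{\lambda m}\right\rceil,\qquad\Gamma=e^\varepsilon(1+I),\qquad\rho'_j=\frac{\lfloor m\rho_j\rfloor}m .$$

*At least one of the following holds.*

*(a) The prior suffices.*

*(b) $\mathbb E_\nu\ln(1+\lambda r_{\rho'})\ge\lambda|\rho'|+\lambda^2$.*

*(c) For some $s\in\{2m,4m,\dots,2^Im\}$, the means $\mu_j$ at level $t=s\Gamma$ satisfy $\int(\mu_j-a)_+\,d\pi\ge\lambda s/(IM)$.*

*Proof.* Suppose that (a) and (b) fail. Put $\sigma_j=\max\{\rho_j-\rho'_j,\lambda/(aM)\}$. Then $\sigma_j\le1/m$ and $a|\sigma|\le a(1-|\rho'|)+\lambda$. Define

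$$Y=\frac{r_\sigma}{1+\lambda r_\pi},\qquad Y'=\frac{r_{\rho'}}{1+\lambda r_{\rho'}} .$$

We have $Y+Y'\le2M/(\lambda m)\le e^I$ and $r_\rho\le(Y+Y')(1+\lambda r_\pi)(1+\lambda r_{\rho'})$. The failure of (a) and (b) therefore gives

$$\mathbb E_\nu\ln(Y+Y')\ge\varepsilon_1:=\varepsilon-4\lambda,\qquad\mathbb E_\nu Y'\le\lambda^{-1}\mathbb E_\nu\ln(1+\lambda r_{\rho'})\le|\rho'|+\lambda .$$

For $0<y\le e^I$ we have $\min\{y,\Gamma\}\ge e^{\varepsilon_1}(1+\ln y-\varepsilon_1)$. Apply this to $Y+Y'$ and use $e^{\varepsilon_1}\ge a+4\lambda$. We obtain

$$\mathbb E_\nu\min\{Y,\Gamma\}\ge e^{\varepsilon_1}-|\rho'|-\lambda\ge a|\sigma|+2\lambda .$$

Assign to each $j$ the scale $s_j\in\{2m,\dots,2^Im\}$ with $1/s_j<\sigma_j\le2/s_j$, and truncate $g_j$ at $s_j\Gamma$. By subadditivity of $\min\{\cdot,\Gamma\}$, we have $\sum_j\sigma_jg_j\ge\min\{Y,\Gamma\}$. Hence $\sum_j\sigma_j(\mathbb E_\nu g_j-a)\ge2\lambda$. One of the $I$ scales contributes at least $2\lambda/I$ to this sum. On that scale $\sigma_j\le2/s$, which gives (c). ∎

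The lower bounds need the following property of the hard class.

**Lemma 9.** *In Section 4.3, take $d=M-1$, $\beta$ small enough, $a=\exp(\varepsilon+(2+2e^\varepsilon)\beta)$ and $S=\beta^3\alpha d$, where $0<\alpha\le1$. Assume that $S>a$ and that (5) holds. Then Assumption 2 holds with $B=\ln M$. If the $z_j$ are drawn independently and equal $a$ with probability $\alpha$, then $J(\nu_z)\ge\varepsilon$ with probability at least $1-e^{-\alpha d/8}$.*

*Proof.* The first claim holds because $S/\beta\le M$. With the stated probability, $|G|\ge\alpha d/2$. Then $r_{U_G}\ge\beta$ has mean at least $(1-\beta)a$ and variance at most $aS/|G|\le2a\beta^3$. A second-order Taylor expansion of the logarithm gives

$$\mathbb E_{\nu_z}\ln r_{U_G}\ge\ln a-2\beta-a\beta\ge\varepsilon,$$

since $a\le2e^\varepsilon$ for small $\beta$. ∎

**Theorem 4.** *Let $\Delta=\ln(M/n)$ be large enough.*

*(i) For every class of $M$ models and any finite $B$, some learner has gain at least*

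$$\exp\left(-\frac{\Delta^2}{4\varepsilon}-C\Delta\ln\Delta\right)-\frac{C\ln M}n$$

*whenever $J(\nu)\ge\varepsilon$.*

*(ii) For some class of $M$ models with $B=\ln M$, every learner has gain at most*

$$\exp\left(-\frac{\Delta^2}{4\varepsilon}+C\Delta\ln\Delta\right)$$

*for some $\nu$ with $J(\nu)\ge\varepsilon$.*

*Proof.* (i) If $n\le\Delta^6$, the exponential term is below $1/n$, and it suffices to apply Lemma 2 to the single models.

Otherwise take $\lambda=1/\Delta$ and $N=m=\lfloor n/\Delta^4\rfloor$, with $a,I,\Gamma$ as in Lemma 8. Then $I$ and $\Gamma$ are $O(\Delta)$, and every scale satisfies $s=O(M\Delta)$. For each scale $s$, let $\ell$ be the least positive integer with $a^\ell\ge4IM/(\lambda s)$. Note that $\ell=O(\Delta)$, so $\ell\le m$.

For every reference, consider the following candidates:

- $\delta_{\theta_0}$ and $[\pi]$;
- all $[\rho']$, where $\rho'$ has mass at most one and weights in $\{0,1/m,\dots,1\}$;
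- for each scale $s$, the coincidence posterior of order $\ell$ at level $t=s\Gamma$.

Aggregate them by Lemma 2, with uniform priors on the reference, on the kind and within each kind. Specifying the reference, the kind and the scale costs $O((\ln M)/n)$.

Apply Lemma 8 to the best single model and an optimal mixture. In case (a), the improvement is $\lambda$. In case (b), it is $\lambda^2$ by (2). There are at most $(2eM/m)^m$ vectors $\rho'$, so the additional cost in that case is $O(\Delta^{-3})\le\lambda^2/2$. Both improvements exceed the one claimed.

In case (c), use $\psi(u)(u-1)\ge\psi(a)(u-a)_+-b$. Since $t\ge2ma$, we have $\psi(a)\ge ba^\ell/2$. Lemma 3 gives an improvement of at least

$$\lambda b\left(\frac{a^\ell\lambda s}{2IM}-1\right)\ge\lambda b\ge\lambda e^{-\ell y},\qquad y=\ln\frac{\ell s\Gamma}m>0 .$$

By the choice of $\ell$, we have $\ell\ln a+y\le\Delta+O(\ln\Delta)$. The inequality of arithmetic and geometric means now gives

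$$\ell y\le\frac{(\Delta+O(\ln\Delta))^2}{4\ln a}=\frac{\Delta^2}{4\varepsilon}+O(\Delta\ln\Delta).$$

(ii) Use Lemma 9 with $\beta=1/\Delta$, $\ell=\lceil\Delta/(2\varepsilon)\rceil$ and $\alpha=a^{-\ell}/(6\ell)$. Both $\ln(d/S)$ and $\ln(S/n)$ equal $\Delta/2+O(\ln\Delta)$, so $S>a$ and (5) hold.

Take $A=\alpha\delta_a+(1-\alpha)\delta_{1-1/\ell}$. For $l<\ell$,

$$\int(u^{l+1}-u^l)\,dA\le\frac1{6\ell}-\frac1{2e\ell}<0 .$$

So Lemma 5 applies. It bounds the average gain by $\exp(-\Delta^2/(4\varepsilon)+O(\Delta\ln\Delta))$. The event $J(\nu_z)<\varepsilon$ has probability at most $\exp(-e^{\Delta/3})$, and the gain on it is at least $-\ln\Delta$. Removing this event does not change the form of the bound. ∎

A posterior must have nonnegative weights, whereas a test statistic may have coefficients of both signs. This freedom replaces $\varepsilon$ by $\chi(\varepsilon)$.

**Theorem 5.** *Let $\chi=\chi(\varepsilon)$ and let $M$ be large enough.*

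*(i) For every class of $M$ models, $J(\nu)=0$ can be distinguished from $J(\nu)\ge\varepsilon$ when*

$$n\ge(\ln M)^C\left(B+Me^{-2\sqrt{\chi\ln M}}\right).$$

*(ii) For some class of $M$ models with $B=\ln M$, this is impossible when $n\le c(\ln M)^{-3}Me^{-2\sqrt{\chi\ln M}}$.*

*Proof.* (i) Take $\lambda=1/\ln M$ and $m=1$ in Lemma 8, so that $I$ and $\Gamma$ are $O(\ln M)$. If $J(\nu)\ge\varepsilon$, the lemma applies to an optimal mixture and every reference. This mixture is not a point mass, so $\rho'=0$ and (b) is impossible. Case (a) is detected by Lemma 4(i).

For each scale $s$, let $k$ be the least positive integer with $e^{k\chi(\ln a)}\ge8aIM/(\lambda s)$, and take $P(u)=(1+T_k(2u-1))/2$. For $u\ge0$ we have $P(u)\ge P(a)(u-a)_+/a$. So in case (c), inequality (1) gives $\int P(\mu_j)\,d\pi\ge2$. Lemma 4(ii) detects this with $O(k^4\lambda^{-1}\Gamma s^{1-1/k})$ samples.

We have $k=O(\ln M)$, $s=O(M\ln M)$ and $\chi(\ln a)=\chi-O(1/\ln M)$. By the choice of $k$, it follows that $k\chi+\ln s\le\Lambda$, where $\Lambda=\ln M+C\ln\ln M$. Therefore

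$$\left(1-\frac1k\right)\ln s\le\Lambda+\chi-k\chi-\frac\Lambda k\le\Lambda+\chi-2\sqrt{\chi\Lambda}.$$

Repeat each test $O(\ln M)$ times and take majorities, so that a union bound covers all $M(I+1)$ tests. They can share the same data. Declare $J(\nu)\ge\varepsilon$ if every reference is rejected by one of its tests. If $J(\nu)=0$, then $H_0(\theta_0)$ holds for a best single model, which survives with probability at least $2/3$.

(ii) Use Lemmas 6 and 9 with $\beta=1/\ln M$, $\ell=\lceil\sqrt{(\ln M)/\chi}\,\rceil$ and $\alpha=e^{-\ell\chi(\ln a)}$. Then $\ln(1/\alpha)=\sqrt{\chi\ln M}+O(1)$, and $S>a$ and (5) hold.

Under $A'$ we have $J=0$. Under $A$ we have $J\ge\varepsilon$ with probability above $5/6$. The two laws of the data are within total variation distance $1/6$ whenever

$$n\le\tfrac12S\,(6aM)^{-1/(\ell+1)}.$$

The right side is at least $c(\ln M)^{-3}Me^{-2\sqrt{\chi\ln M}}$. ∎

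### 5.3 Three thresholds

A *sequential mixture code* for $n$ observations encodes $x_i$ with $p_{\hat\rho_i}$, where $\hat\rho_i$ depends on $n$ and on the earlier observations. Its *saving* is $\sum_{i\le n}\big(\min_\theta L(\theta)-\mathbb E\bar L(\hat\rho_i)\big)$.

**Corollary 1.** *Fix $\varepsilon>0$ and let $M\to\infty$. In the worst case over classes of $M$ models with $B=\ln M$, the following sample sizes are necessary and sufficient.*

1. *To distinguish $J=0$ from $J\ge\varepsilon$: $Me^{-2\sqrt{\chi(\varepsilon)\ln M}}$, up to powers of $\ln M$.*
2. *To guarantee a saving of one nat whenever $J\ge\varepsilon$: $Me^{-2\sqrt{\varepsilon\ln M}}$, up to powers of $\ln M$.*
3. *To guarantee a gain of $\varepsilon/2$ whenever $J\ge\varepsilon$: $M$, up to constants.*

*Proof.* The first claim is Theorem 5.

For the second, put $\Delta_*=2\sqrt{\varepsilon\ln M}$. Multiplied by $n$, the exponential terms of Theorem 4 equal

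$$\exp\left(\frac{\Delta_*^2-\Delta^2}{4\varepsilon}+O(\Delta\ln\Delta)\right).$$

Let $C_1$ be a large constant. For $n_0=\lceil Me^{-\Delta_*}(\ln M)^{C_1}\rceil$, the learner of Theorem 4(i) has gain at least $(1+\ln M)/n_0$. Encode the first $n_0$ observations with the Bayesian code, which loses at most $\ln M$, and the rest with this learner. For $n\ge2n_0$, the saving is at least one.

Conversely, a sequential code defines a learner by returning $\hat\rho_i$ for a uniformly random $i$. Its gain is the saving divided by $n$. By Theorem 4(ii), the saving can be below one when $\Delta\ge\Delta_*+C_1\ln\ln M$.

In the third claim, necessity follows from Theorem 4(ii). For sufficiency, the Bayesian code with a uniform prior on the mixing weights has regret at most $\ln\binom{n+M-1}{M-1}$ against every mixture (Cover & Ordentlich, 1996). Averaging its predictions gives an excess of at most $\varepsilon/2$ when $n\ge CM$. ∎

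Between the first two thresholds, the suboptimality of the best single model can be detected in every class. Yet for some classes, no sequential mixture code can guarantee to save one nat.

## 6 Related Work

### 6.1 PAC-Bayes bounds and generalized Bayesian algorithms

The Jensen gap and the problem of learning a Bayesian mixture code are taken from Masegosa (2019). A positive gap is closely related to the "bad misspecification" of Grünwald & van Ommen (2017). Morningstar et al. (2022) tighten the Jensen bound by drawing several parameters.

McLatchie et al. (2025) prove that predictively oriented posteriors approach the best mixture, and hence beat the Bayesian predictive for large enough $n$. McLatchie et al. (2026) and Javeed et al. (2026) analyze approximations to these posteriors. Liu et al. (2025) use them to detect misspecification. We know of no earlier work that determines the attainable gain, or the cost of detecting a Jensen gap, below the sample size needed to learn the mixture.

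### 6.2 Mixture estimation and portfolios

Guarantees for mixtures of $M$ arbitrary densities have order $M/n$ up to logarithms (Cover & Ordentlich, 1996; Compton et al., 2026). They become informative when $n$ reaches $M$. The sampled ensemble in Theorem 1 follows the idea of sparse mixture approximation, as in Li & Barron (1999). The bound on a gain by a divergence in Lemma 5 is the argument of Barron & Cover (1988).

### 6.3 Inference from sublinear samples

Grouping candidates by their counts goes back to Good (1953) and Robbins (1956). Averages of Bayes factors over small subsamples appear in Berger & Pericchi (1996). Small advantages from few samples were studied by Goldman et al. (1995). Kong & Valiant (2018) estimate the accuracy of the best linear predictor before it can be learned.

Several of our tools come from the estimation of properties of discrete distributions. Coincidence statistics give the exponent $1-1/k$ for power sums (Acharya et al., 2017). Moment matching and Chebyshev polynomials are central to support size estimation (Raskhodnikova et al., 2009; Wu & Yang, 2019). The lower bound of Raskhodnikova et al. also has a subpolynomial correction. Aliakbarpour et al. (2019) match moments under one-sided constraints. Lemma 6 is an instance of this method.

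In those problems an observation is a single symbol. Here one observation informs all the models at once, through arbitrarily dependent likelihood ratios. Lemmas 4, 7 and 8 handle this dependence and connect the resulting moments to the Jensen gap.

## 7 Conclusions and Future Work

A Jensen gap can be detected, and partly won, before the best mixture can be learned. For general classes, the exponent of the worst-case learning curve is the integer part of the PAC-Bayes divergence divided by the gap. For finite classes, detecting the gap, saving a nat and winning a fixed part of it require three different sample sizes.

The results have limits. We keep $\varepsilon$ and $\kappa$ fixed, and we leave the optimal exponent open when $\kappa/\varepsilon$ is an integer. The lower bounds are worst-case over model classes. Those for testing apply to all tests, while those for learning apply to all posteriors but not to codes outside the convex hull of the class. Finally, we do not claim that the aggregation steps of Theorems 1 and 4 are computationally efficient. A variational form of the coincidence posterior would be a natural next step.

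## References

Acharya, J., Orlitsky, A., Suresh, A. T., and Tyagi, H. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 63(1), 2017.

Aliakbarpour, M., Gouleakis, T., Peebles, J., Rubinfeld, R., and Yodpinyanee, A. Towards testing monotonicity of distributions over general posets. In *COLT*, 2019.

Barron, A. R. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 1987.

Barron, A. R. and Cover, T. M. A bound on the financial value of information. *IEEE Transactions on Information Theory*, 34(5), 1988.

Berger, J. O. and Pericchi, L. R. The intrinsic Bayes factor for model selection and prediction. *Journal of the American Statistical Association*, 91, 1996.

Catoni, O. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

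Cover, T. M. and Ordentlich, E. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42(2), 1996.

Goldman, S. A., Kearns, M. J., and Schapire, R. E. On the sample complexity of weakly learning. *Information and Computation*, 117, 1995.

Good, I. J. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

Grünwald, P. and van Ommen, T. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12(4), 2017.

Javeed, A., Kouri, D. P., Portone, T., and White, R. Duality and error for predictively oriented inference. arXiv:2608.10592, 2026.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*, 2018.

Li, J. Q. and Barron, A. R. Mixture density estimation. In *Advances in Neural Information Processing Systems*, 1999.

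Lindsay, B. G. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11, 1983.

Liu, Q., Fisher, M. A., Shen, Z., Zhao, X., Tant, K., Curtis, A., and Oates, C. J. Detecting model misspecification in Bayesian inverse problems via variational gradient descent. arXiv:2512.01667, 2025.

Masegosa, A. R. Learning from i.i.d. data under model miss-specification. arXiv preprint, 2019.

McLatchie, Y., Chérief-Abdellatif, B.-E., Frazier, D. T., and Knoblauch, J. Predictively oriented posteriors. arXiv:2510.01915, 2025.

McLatchie, Y., Sharrock, L., Frazier, D. T., and Knoblauch, J. Gibbs representations of predictively oriented posteriors. arXiv:2610.01818, 2026.

Morningstar, W. R., Alemi, A. A., and Dillon, J. V. PAC$^m$-Bayes: narrowing the empirical risk gap in the misspecified Bayesian regime. In *AISTATS*, 2022.

Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3), 2009.

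Rivlin, T. J. *Chebyshev Polynomials*. Second edition, Wiley, 1990.

Robbins, H. An empirical Bayes approach to statistics. In *Proceedings of the Third Berkeley Symposium*, 1956.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.
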